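\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Multi-scale Hashing with Optimal Extended Differential Privacy for the Angular Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multi-scale Hashing with Optimal Extended DP}
\institute{}
\maketitle

\begin{abstract}
Extended differential privacy (XDP) lets the privacy budget for two inputs grow with their distance. For inputs at angular distance $d$, Fernandes, Kawamoto, and Murakami proved that $\kappa$-bit locality sensitive hashing followed by $\varepsilon$-randomized response (LSHRR) has budget $\varepsilon\kappa d+\varepsilon\sqrt{\kappa\ln(1/\delta)/2}$. The second term remains however close the inputs are.

We give a mechanism with shorter reports, the same error up to a constant factor, and budget $Kd+\sqrt{2\ln(1/\delta)}\min\{\sqrt{Kd},Kd\}$, where $K=\kappa\tanh^4(\varepsilon/2)$. Both terms are smaller, and both vanish with $d$. We then determine, up to absolute constants, the least error with which any mechanism with a public seed and budget $\eta d$ can estimate distances $d\le D$ in dimension $n$. With $m=\min\{n,\ln(1/\delta)\}$, it is
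\[
\min\Bigl\{D,\ \tfrac1\eta\sqrt{\min\{n,\eta D\}+m\ln\bigl(2+\min\{m,\eta^2D^2/m\}\bigr)}\Bigr\}.
\]
This includes the case $\delta=0$. The lower bound rests on a heat-flow inequality showing that the privacy costs of different distance scales add up.
\end{abstract}

\section{Introduction}

\emph{Extended differential privacy} (XDP), or metric privacy~\cite{CABP13}, asks that nearby inputs be hard to tell apart and allows distant inputs to be distinguished. This suits similarity search in the local model. In friend matching, for example, each user sends one randomized report of her profile vector, and a collector estimates the angular distance $d$ between two users from their reports.

Fernandes, Kawamoto, and Murakami~\cite{FKM21} designed LSHRR for this task. It computes $\kappa$ bits by locality sensitive hashing (LSH) with a shared seed and applies $\varepsilon$-randomized response to each bit. Their main theorem~\cite[Theorem~1]{FKM21} says that, except with probability $\delta$, the privacy loss is at most
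\begin{equation}\label{eq:old}
\xi_{\rm LSHRR}=\varepsilon\kappa d+\varepsilon\sqrt{\kappa\ln(1/\delta)/2}.
\end{equation}
The second term dominates for close inputs, which are the inputs that XDP is meant to protect best. One would prefer a budget $\eta d$, proportional to the distance. Laplace noise gives such a budget, but noise of a single size does not serve close and distant pairs equally well.

In this paper, we obtain a proportional budget together with the accuracy of LSHRR at every distance, and we find the best accuracy that a proportional budget permits. We replace the sign of a random projection by a biased coin whose mean is a cosine of the projection, and we use many wavelengths. A bit of wavelength $\sigma$ has expected privacy loss $O(\min\{1,d^2/\sigma^2\})$: smoothness makes it cheap for close pairs, and boundedness limits its cost for distant pairs. Our mechanisms distribute their bits over the wavelengths according to this cost.

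\smallskip
\noindent\textbf{Contributions.} We prove the following.
\begin{itemize}
\item We improve~\eqref{eq:old}. For all $\varepsilon$ and $\kappa$, our mechanism MSRR matches the error of LSHRR up to an absolute constant, uses fewer bits, and has budget
\[
Kd+\sqrt{2\ln(1/\delta)}\,\min\{\sqrt{Kd},\,Kd\},\qquad K=\kappa\tanh^4(\varepsilon/2)
\]
(Theorem~\ref{thm:msrr}). In high dimension, no mechanism improves the order of the first term once $Kd$ exceeds a constant (Proposition~\ref{prop:profile}).
\item We determine the optimal error under $(\eta d,\delta)$-XDP up to absolute constants, jointly in $\eta$, $\delta$, the dimension $n$, and the range of distances (Theorem~\ref{thm:opt}). For instance, on distances up to $1/2$ it is $\Theta(\eta^{-1/2})$ when $\delta$ is a positive constant and $n\ge\eta\ge1$. It is $\Theta(\sqrt{n\ln n}/\eta)$ when $\delta=0$ and $\eta\ge n$.
\item We show that a sharper analysis of LSHRR cannot give these results (Proposition~\ref{prop:lshrr}). To reach a small error $R$ on distances up to $1/2$, LSHRR needs $\eta=\Omega(\delta^{-1}R^{-2})$. We need only $\eta=O\bigl(R^{-2}+R^{-1}\sqrt{\ln(1/\delta)\ln\ln(1/\delta)}\bigr)$.
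\end{itemize}
The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Related Work}

\subsection{Extended DP}

Metric privacy was introduced in~\cite{CABP13}. Mechanisms on the sphere appear in~\cite{WK21} and are used for private retrieval in~\cite{Hua26}. Optimality results are known for releasing a point with additive noise~\cite{KHP15} and for matching private points to public ones~\cite{HNR26}. In our problem both points are private and only their distance is needed. We know of no earlier matching bounds for it.

\subsection{Privacy-Preserving Distance Estimation}

Kenthapadi \textit{et al.}~\cite{KKMM13} and Stausholm~\cite{Sta21} add noise to a random projection under standard DP. Feyisetan and Kasiviswanathan~\cite{FK21} do so under metric privacy, which makes theirs the closest alternative to LSHRR. These methods use one noise scale. With $k$ projections, multivariate Laplace noise, and constant $\delta$, the standard variance calculation bounds the worst-case error by $O(k^{-1/2}+k^{3/4}/\eta)$. This is $O(\eta^{-2/5})$ for the best $k$. Without projection it gives $O(n^{3/4}/\eta)$. Theorem~\ref{thm:opt} replaces these bounds by $\eta^{-1/2}$ and $\sqrt{n\ln n}/\eta$.

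Hadar \textit{et al.}~\cite{HLPS19} showed that estimating a correlation with $k$ bits of communication has squared error of order $1/k$. Our Proposition~\ref{prop:profile} is an analogue with the privacy budget in place of $k$. The logarithmic factor in Theorem~\ref{thm:opt} requires an argument that treats many distance scales together.

\subsection{Privacy-Preserving LSH}

Aum\"uller \textit{et al.}~\cite{ABS20} combine MinHash with randomized response. Li and Li~\cite{LL23} privatize the signs of random projections with a flipping probability that varies smoothly with the projection. They prove DP for a change in one coordinate. The recent search system MESS~\cite{MESS26} uses LSHRR with XDP for the Hamming pseudometric of a fixed hash.

The ingredients of our mechanism are known. Random cosine features are due to Rahimi and Recht~\cite{RR07}, and their randomized rounding to bits to Raginsky and Lazebnik~\cite{RL09}. Boufounos and Rane~\cite{BR11} used periodic hashes to hide the distances between far-apart points. Sketches with one block per scale go back to~\cite{KOR00} and were combined with randomized response in~\cite{PS21}. Our contribution is the allocation of bits to scales, its XDP analysis, and the proof of optimality.

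\section{Preliminaries}

Inputs are unit vectors in $\mathbb{R}^n$ with $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\TV$ for total variation distance and $u_+=\max\{u,0\}$.

\subsection{Angular Distance and Utility}

For inputs $x,x'$, let $d=\frac1\pi\arccos\langle x,x'\rangle$ be the angular distance and $s=\|x-x'\|$ the Euclidean distance. Then
\begin{equation}\label{eq:chord}
s=2\sin(\pi d/2),\qquad 2d\le s\le\pi d .
\end{equation}

A \emph{mechanism} draws a public seed $r$, independently of the inputs. A user with input $x$ then draws a report from a distribution $A_r(x)$ with her own private coins.

\begin{definition}[Error]\rm
Let $0<D\le1/2$. A mechanism has \emph{error $R$ on range $D$} if there is an estimator $\hat d(r,y,y')$ such that $\Pr[|\hat d-d|\le R]\ge0.9$ for all $x,x'$ with $d\le D$. Here $y\sim A_r(x)$ and $y'\sim A_r(x')$ are independent given $r$.
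\end{definition}

The range $1/2$ covers all pairs with nonnegative cosine similarity. From an estimate $\hat s$ of $s$, we obtain $\hat d$ by clipping $\hat s$ to $[0,2\sin(\pi D/2)]$ and inverting~\eqref{eq:chord}. For $d\le D$ this gives
\begin{equation}\label{eq:clip}
|\hat d-d|\le\min\{D,|\hat s-s|\}.
\end{equation}

\subsection{Privacy Measures and LSHRR}

\begin{definition}[XDP and PXDP]\rm
Let $\xi=\xi(x,x')\ge0$, and let $P_x$ be the joint law of the seed and the report on input $x$. A mechanism provides \emph{$(\xi,\delta)$-XDP} if $P_x[E]\le e^{\xi}P_{x'}[E]+\delta$ for all $x,x'$ and all events $E$. It provides \emph{$(\xi,\delta)$-PXDP} if $\Pr[\Loss>\xi]\le\delta$ for all $x,x'$, where $(r,y)\sim P_x$ and $\Loss=\ln(A_r(x)[y]/A_r(x')[y])$ is the \emph{privacy loss}.
\end{definition}

PXDP is the notion in which~\cite{FKM21} proves~\eqref{eq:old}. It implies XDP, as one sees by splitting $E$ according to whether $\Loss>\xi$. We prove our guarantees for PXDP and our lower bounds for XDP. In both, the adversary sees the seed. If $p,q$ are densities of $P_x,P_{x'}$, then XDP says that
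\begin{equation}\label{eq:hockey}
\textstyle\int(p-e^\xi q)_+\le\delta .
\end{equation}

For the angular distance, \emph{LSHRR} computes the signs of $\langle g_i,x\rangle$ for independent public vectors $g_1,\dots,g_\kappa\sim N(0,I_n)$. Each sign differs on $x$ and $x'$ with probability $d$~\cite{Cha02}. Each is then flipped independently with probability $1/(1+e^\varepsilon)$, and the collector uses the Hamming distance between two reports.

\section{Privacy Properties of LSHRR}

We first record what LSHRR can achieve. Its accuracy is limited by the \emph{effective length} $K=\kappa\tanh^4(\varepsilon/2)$.

\begin{proposition}[Limits of LSHRR]\label{prop:lshrr}
\begin{enumerate}
\item[(a)] Every estimator based on the Hamming distance between two LSHRR reports has error at least $\frac14\min\{D,\sqrt{D/K}\}$ on range $D$.
\item[(b)] If LSHRR provides $(\eta d,\delta)$-XDP with $\eta\ge1$ and $\delta\le1/20$, then $K\le4\delta\eta$.
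\end{enumerate}
\end{proposition}

So LSHRR provides a proportional budget only at the price of a factor $1/\delta$. The cause is that a sign can change under an arbitrarily small change of the input.

The bound~\eqref{eq:old} holds for every LSH family, whereas we treat the angular distance. Some restriction is necessary. The normalized Hamming distance has an LSH, namely bit sampling, but it admits no useful proportional budget in high dimension when $\delta$ is small.

\begin{proposition}[General LSH families]\label{prop:cube}
Suppose that a mechanism on $\{0,1\}^N$ provides $(\eta d,\delta)$-XDP for the normalized Hamming distance $d$, where $N\ge8\eta^2$ and $\delta\le1/(32N)$. Let $X,X'$ be independent and uniform. Then the collector's views on the input pairs $(X,X)$ and $(X,X')$ are within total variation distance $1/\sqrt8$.
\end{proposition}

\section{Multi-scale Privacy Mechanisms}

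We define two mechanisms. The first is a replacement for LSHRR. The second calibrates the first to a given budget $\eta d$.

\smallskip
\noindent\textbf{Construction of MSRR.}
The parameters are $S>0$, $\alpha\ge0$, and $\beta>0$. The \emph{scales} are $S,S/2,S/4,\dots$, and the scale $\sigma$ receives
\[
N_\sigma=\lfloor f(\sigma)\rfloor\ \text{ bits},\qquad f(\sigma)=\frac{\sigma^2}{\alpha+\beta\sigma}.
\]
Since $N_\sigma\le\sigma/\beta$, there are at most $2S/\beta$ bits in total.

\begin{definition}[MSRR]\rm
In the \emph{multi-scale randomized response}, the seed contains independent $g_i\sim N(0,I_n)$ and uniform $\varphi_i\in[0,2\pi)$ for each bit $i$. The report consists of independent signs $y_i\in\{-1,1\}$. If bit $i$ has scale $\sigma_i$, then
\[
\Pr[y_i=1]=\tfrac12+\tfrac14\cos\bigl(\langle g_i,x\rangle/\sigma_i+\varphi_i\bigr).
\]
\end{definition}

We write $G$ for the matrix with rows $g_i$, $\|G\|$ for its operator norm, and $W=\sum_\sigma N_\sigma/\sigma^2$.

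Given two reports, the collector computes $T_\sigma=\frac8{N_\sigma}\sum_{i:\sigma_i=\sigma}y_iy_i'$ for each scale with $N_\sigma\ge1$. It selects the largest such scale $\hat\sigma$ with $T_{\hat\sigma}\le0.925$ and outputs
\[
\hat s=\hat\sigma\sqrt{-2\ln\max\{T_{\hat\sigma},1/2\}}.
\]
If there is no such scale, it outputs $\hat s=0$.

\begin{proposition}[Error bound]\label{prop:error}
Let $s\le S$ and $t\ge1$. With probability at least $1-4e^{-t}$,
\[
|\hat s-s|\le C\bigl(\sqrt{t(\alpha+\beta s)}+t\beta\bigr).
\]
\end{proposition}

When $S=2$ this applies to all pairs. Taking $t$ logarithmic in the number of users then controls all distances at once, as nearest neighbor search requires.

\smallskip
\noindent\textbf{Construction of LapMSRR.}
Given $\eta>0$, $0\le\delta\le1/20$, and $0<D\le1/2$, put
\begin{equation}\label{eq:ml}
m=\min\{n,\ln(1/\delta)\},\qquad \ell=\ln\bigl(2+\min\{m,\eta^2D^2/m\}\bigr),
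\end{equation}
with $m=n$ if $\delta=0$. Let $C_2\ge1$ be the absolute constant fixed in Appendix~\ref{app:upper}, and let $C_1=\max\{50,2C_2\}$.

\begin{definition}[LapMSRR]\rm
The user runs MSRR with
\[
S=\min\{\pi D,\ C_2n/\eta\},\qquad \alpha=C_1^2m\ell/\eta^2,\qquad \beta=C_1/\eta .
\]
If $m=n$ and $\|G\|>5\sqrt n$, she sends fair coins in place of the bits. If $S<\pi D$, she also sends $x+\zeta$, where $\zeta$ has density proportional to $\exp(-\eta\|\zeta\|/(2\pi))$ on $\mathbb{R}^n$.
\end{definition}

The Laplace part handles distances above about $n/\eta$, and the bits handle the smaller ones.

\section{Privacy Analyses of the Mechanisms}

We analyze MSRR first for a fixed seed and then for a random seed. The guarantee for LapMSRR uses one analysis or the other, depending on the dimension.

\subsection{MSRR's Privacy w.r.t. a Particular Seed}

\begin{proposition}[Fixed seed]\label{prop:fixed}
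For every seed, all inputs, and every report, the privacy loss of MSRR satisfies $|\Loss|\le\sqrt{W/3}\,\|G\|\,s$.
\end{proposition}

This bound refers to the distance between the inputs, whereas the fixed-seed bound for LSHRR refers to the distance between their hashes.

\subsection{MSRR's Privacy w.r.t. the Distribution of Seeds}

The norm $\|G\|$ grows with $n$. Averaging over the seed removes this dependence.

\begin{proposition}[Random seed]\label{prop:random}
Let $V=\min\{2s/\beta,\ Ws^2/3\}$. For every $\delta\in(0,1)$, MSRR provides $\bigl(V+\sqrt{2V\ln(1/\delta)},\,\delta\bigr)$-PXDP.
\end{proposition}

Taking $\alpha=0$ gives the improvement of~\eqref{eq:old}.

\begin{theorem}[PXDP and error of MSRR]\label{thm:msrr}
Let $K>0$. In every dimension, MSRR with $(S,\alpha,\beta)=(2,0,8/K)$ sends at most $K/2$ bits and has error at most $C\min\{D,\sqrt{D/K}\}$ on every range $D$. For every $\delta\in(0,1)$ it provides $(\xi,\delta)$-PXDP, hence $(\xi,\delta)$-XDP, with
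\[
\xi=Kd+\sqrt{2\ln(1/\delta)}\,\min\{\sqrt{Kd},\,Kd\}.
\]
\end{theorem}

To compare with LSHRR, let $\lambda=\tanh(\varepsilon/2)$ and $K=\kappa\lambda^4$. By Proposition~\ref{prop:lshrr}(a), the error of MSRR is at most a constant times that of LSHRR on every range. Note that $\lambda\le\min\{1,\varepsilon/2\}$. The first term of $\xi$ is that of~\eqref{eq:old} multiplied by $\lambda^4/\varepsilon\le\min\{1/\varepsilon,\varepsilon^3/16\}\le1/2$. The second term is at most that of~\eqref{eq:old} multiplied by $\lambda\sqrt d$. Moreover, $\xi\le(1+\sqrt{2\ln(1/\delta)})Kd$, while Proposition~\ref{prop:lshrr}(b) forces a slope of at least $K/(4\delta)$ on LSHRR.

\subsection{Privacy Guarantee for LapMSRR}

\begin{proposition}[PXDP of LapMSRR]\label{prop:lap}
LapMSRR provides $(\eta d,\delta)$-PXDP. If $m=n$, then $|\Loss|\le\eta d$ for every seed, all inputs, and every report.
\end{proposition}

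\section{Optimality of the Mechanisms}

We now compare our mechanisms with all others. Let $R^*(n,\eta,\delta,D)$ be the infimum of the error on range $D$ over all $(\eta d,\delta)$-XDP mechanisms. There is no restriction on the seed, the length of the reports, or the estimator.

\begin{theorem}[Optimal error]\label{thm:opt}
Let $n\ge2$, $\eta>0$, $0\le\delta\le1/20$, and $0<D\le1/2$. With $m$ and $\ell$ as in~\eqref{eq:ml},
\[
R^*(n,\eta,\delta,D)\asymp\min\Bigl\{D,\ \frac{\sqrt{\min\{n,\eta D\}+m\ell}}{\eta}\Bigr\}.
\]
LapMSRR attains this bound.
\end{theorem}

The first term under the root comes from a single distance scale. It follows from a bound that allows budgets of any shape.

\begin{proposition}[Arbitrary budgets]\label{prop:profile}
Suppose that a mechanism provides $(\xi,\delta)$-XDP, where $\delta\le1/20$ and $\xi\le\xi_0$ whenever $d\le D$. If it has error $R>0$ on range $D$, then $\min\{n,D^2/R^2\}\le C(1+\xi_0)$.
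\end{proposition}

In particular, when $n\ge KD$, any mechanism as accurate as that of Theorem~\ref{thm:msrr} has $1+\xi_0=\Omega(KD)$.

The term $m\ell$ comes from many scales together. We blur the input by heat flow for a time $v$, and let $J(v)$ be the Fisher information that a report retains about the starting point. We show that two reports can distinguish time $u$ from time $v$ only if $J$ drops by order $1/(v-u)$ between these times. The drops over disjoint intervals add up, and XDP bounds their total. Thus the scales must share the budget, whatever the mechanism.

\section{Conclusion}

Smooth periodic hashes at many scales retain the accuracy of LSHRR with a smaller privacy budget, which vanishes with the distance. Together with Laplace noise for large distances, they attain the optimal error under $(\eta d,\delta)$-XDP in every dimension.

Our error bounds hold up to absolute constants, and the constants in our proofs are large. We have run no experiments and claim no gain at the short hash lengths tested in~\cite{FKM21}. Sharp constants, and the optimal trade-off for other LSH metrics, are left open.

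\appendix

\section{Proofs of the Technical Results}\label{sec:proofs}

Besides the inequalities of Hoeffding and Pinsker, we use four standard facts.
\begin{itemize}
\item If $h\sim N(0,\tau^2I)$ and $F$ is $b$-Lipschitz, then $\operatorname{Var}F(h)\le\tau^2b^2$ (Gaussian Poincar\'e inequality).
\item If $X$ is uniform on $\{0,1\}^N$, then $\operatorname{Var}F(X)\le\frac14\sum_i\E(F(X)-F(X\oplus e_i))^2$ (Poincar\'e inequality on the cube).
\item An $N\times n$ matrix $G$ of independent standard Gaussians satisfies $\Pr[\|G\|>\sqrt N+\sqrt n+u]\le e^{-u^2/2}$ for $u\ge0$~\cite{DS01}.
\item There is a set $\mathcal N$ of at most $5^k$ unit vectors in $\mathbb{R}^k$ with $\|z\|\le2\max_{e\in\mathcal N}\langle z,e\rangle$ for all $z$ (a $\frac12$-net of the sphere).
\end{itemize}

\subsection{LSHRR and General LSH Families}

\begin{proof}[of Proposition~\ref{prop:lshrr}]
Let $\lambda=\tanh(\varepsilon/2)$, so that a sign is kept with probability $(1+\lambda)/2$.

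(a) The Hamming distance between the reports is binomial with parameters $\kappa$ and $q(d)=(1-\lambda^2)/2+\lambda^2d$. Note that $D\le q(D)\le1/2$. Let $u=\frac12\min\{D,\sqrt{D/K}\}$. The Kullback--Leibler divergence of the law at distance $D-u$ from the law at distance $D$ is at most
\[
\frac{\kappa\lambda^4u^2}{q(D)(1-q(D))}\le\frac{2Ku^2}{D}\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. An error below $u/2$ would make it at least $0.8$.

(b) Take $x,x'$ at distance $d=\lambda/\eta$. Their hashes differ with probability $p=1-(1-d)^\kappa\ge(1-1/e)\min\{1,\kappa d\}$. Consider the event that the hashes differ and that, at the first differing position, the report agrees with the hash of $x$. XDP gives
\[
\delta\ge p\Bigl(\frac{1+\lambda}2-e^\lambda\frac{1-\lambda}2\Bigr)\ge\frac{p\lambda}2 .
\]
Hence $\kappa\lambda^2\le3.2\,\delta\eta$ or $\lambda\le3.2\,\delta$. In the first case we are done.

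In the second case, let $p_1,p_2$ be densities of $P_x,P_{-x}$. The two hashes almost surely differ in every position, so by~\eqref{eq:hockey},
\[
(1-\lambda^2)^{\kappa/2}=\int\sqrt{p_1p_2}\ge e^{-\eta/2}\int\min\{p_1,e^\eta p_2\}\ge e^{-\eta/2}(1-\delta).
\]
Thus $\kappa\lambda^2\le\eta+2\ln(20/19)\le1.11\,\eta$, and $K\le\lambda\cdot\kappa\lambda^2\le4\delta\eta$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:cube}]
Let $p_x$ be the density of $P_x$ with respect to a common measure. Let $p,q$ be these densities for two adjacent inputs, and put $b=\eta/N$ and $p'=\min\{p,e^bq\}$. Where $p\ge q$,
\[
(\sqrt p-\sqrt q)^2\le2(\sqrt p-\sqrt{p'})^2+2(\sqrt{p'}-\sqrt q)^2\le2(p-p')+b^2p/2 .
\]
By symmetry and~\eqref{eq:hockey}, $\int(\sqrt p-\sqrt q)^2\le4\delta+b^2$. The Poincar\'e inequality on the cube, applied pointwise to $x\mapsto\sqrt{p_x}$, gives
\[
\E\,\TV(P_X,P_{X'})^2\le\E\int(\sqrt{p_X}-\sqrt{p_{X'}})^2\le\frac N2(4\delta+b^2)\le\frac18 .
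\]
Given $X,X'$, the first user's report is generated from the seed in the same way in both views. So the views are within $\E\,\TV(P_X,P_{X'})\le1/\sqrt8$. \qed
\end{proof}

\subsection{Error and Privacy of MSRR}

\begin{proof}[of Proposition~\ref{prop:error}]
Averaging over the private coins, then $\varphi_i$, and then $g_i$, we get
\[
\E[y_iy_i']=\tfrac18\E\cos(\langle g_i,x-x'\rangle/\sigma_i)=\tfrac18e^{-s^2/(2\sigma_i^2)}.
\]
So $T_\sigma$ is an average of $N_\sigma$ independent variables in $[-8,8]$ with mean $e^{-s^2/(2\sigma^2)}$.

The function $f$ increases from $0$ to $\infty$, and $f(2\sigma)\ge2f(\sigma)$. Define $\sigma_0>0$ by $f(\sigma_0)=400^2t$; then $\sigma_0\le C(\sqrt{t\alpha}+t\beta)$. Put $\bar s=\max\{s,\sigma_0\}$ and $b=16\sqrt{t/f(\bar s)}\le0.04$. List the scales $\sigma\ge\bar s$ in increasing order, starting from $j=0$. The $j$th has $N_\sigma\ge2^{j-1}f(\bar s)$, so Hoeffding's inequality gives
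\[
\Pr[|T_\sigma-\E T_\sigma|>b]\le2e^{-N_\sigma b^2/128}\le2e^{-2^jt}.
\]
With probability at least $1-4e^{-t}$, none of these deviations occurs. Assume this.

A scale $\sigma\ge4\bar s$ has $T_\sigma\ge e^{-1/32}-0.04>0.925$ and is not selected. If $s<\sigma_0$, it follows that $s$ and $\hat s$ both lie in $[0,5\sigma_0]$, which proves the claim.

Suppose $s\ge\sigma_0$. Since $s\le S$, there is a scale $\sigma\in[s,2s)$, and it has $T_\sigma\le e^{-1/8}+0.04<0.925$. Hence $\hat\sigma\in[s,4s)$. Both $T_{\hat\sigma}$ and $e^{-s^2/(2\hat\sigma^2)}$ then lie in $[1/2,0.97]$, where $u\mapsto\sqrt{-2\ln u}$ is $5$-Lipschitz. Therefore
\[
|\hat s-s|\le5\hat\sigma b\le320\,s\sqrt{t/f(s)}=320\sqrt{t(\alpha+\beta s)}.
\]
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:fixed}]
The function $\theta\mapsto\ln(\frac12\pm\frac14\cos\theta)$ has oscillation $\ln3\le2/\sqrt3$. Its derivative is at most $|\sin\theta|/(2-|\cos\theta|)\le1/\sqrt3$ in absolute value. So the loss $\Loss_i$ of bit $i$ satisfies
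\begin{equation}\label{eq:bit}
|\Loss_i|\le b_i:=\tfrac1{\sqrt3}\min\bigl\{2,\ |\langle g_i,x-x'\rangle|/\sigma_i\bigr\}.
\end{equation}
By Cauchy--Schwarz, $\sum_ib_i\le\sqrt{W/3}\,\|G(x-x')\|$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:random}]
We bound the moment generating function of the loss, as is usual for concentrated DP~\cite{BS16}. Let $t\ge0$. Given the seed, $e^{-\Loss_i}$ has mean $1$ and lies in $[e^{-b_i},e^{b_i}]$. Since $u\mapsto u^{-t}$ is convex, $\E[e^{t\Loss_i}\mid r]$ is at most its value for the law with mean $1$ on the two endpoints. That value is
\[
\frac{\cosh((t+\frac12)b_i)}{\cosh(b_i/2)}\le\cosh((t+\tfrac12)b_i).
\]
We have $\cosh u\le e^{u^2/2}$, and $\E\cosh(uZ)=e^{u^2/2}$ for $Z\sim N(0,1)$. Applying these to the two terms of the minimum in~\eqref{eq:bit} gives
\[
\E e^{t\Loss_i}\le\exp\bigl(\tfrac16(t+\tfrac12)^2\min\{4,s^2/\sigma_i^2\}\bigr).
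\]

We claim that $\frac13\sum_\sigma N_\sigma\min\{4,s^2/\sigma^2\}\le V$. The bound $Ws^2/3$ is immediate. For the other, assume $s>0$ and let $\sigma_*$ be the number of the form $2^jS$, $j\in\mathbb Z$, in $(s/4,s/2]$. Using $N_\sigma\le\sigma/\beta$ and summing two geometric series,
\[
\sum_\sigma N_\sigma\min\{4,s^2/\sigma^2\}\le\frac1\beta\Bigl(8\sigma_*+\frac{s^2}{\sigma_*}\Bigr)\le\frac{6s}\beta .
\]

The $\Loss_i$ are independent, so $\E e^{t\Loss}\le\exp((t+\frac12)^2V/2)$. If $V=0$, then $\Loss=0$. Otherwise let $\xi=V+\sqrt{2V\ln(1/\delta)}$ and $t=\xi/V-\frac12$. Markov's inequality gives $\Pr[\Loss>\xi]\le\exp(-\xi(\xi-V)/(2V))\le\delta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:msrr}]
There are at most $2S/\beta=K/2$ bits. Only scales $\sigma\ge\beta$ receive bits, so $W\le\sum_{\sigma\ge\beta}1/(\beta\sigma)\le2/\beta^2$. With $s\le\pi d$, this gives $V\le\min\{Kd,K^2d^2\}$, and Proposition~\ref{prop:random} proves the privacy claim. By Proposition~\ref{prop:error} with $t=4$ and~\eqref{eq:clip}, the error is at most $\min\{D,C(\sqrt{D/K}+1/K)\}$. Considering $KD\ge1$ and $KD<1$ separately gives the stated bound. \qed
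\end{proof}

\subsection{Privacy and Error of LapMSRR}\label{app:upper}

\begin{proof}[of Proposition~\ref{prop:lap}]
We first bound $W$. Only scales $\sigma\ge\sqrt\alpha$ receive bits, and $N_\sigma/\sigma^2\le\min\{1/\alpha,1/(\beta\sigma)\}$. The scales above $\alpha/\beta$ contribute at most $2/\alpha$ in total. The others lie between $\sqrt\alpha$ and $\min\{S,\alpha/\beta\}$. Since $\ell\ge\ln2$,
\[
\frac{\min\{S,\alpha/\beta\}^2}{\alpha}\le\min\{\eta^2D^2/m,\ m\ell\}\le\max\{1,\ell\}\,e^\ell\le e^{2\ell}.
\]
So there are at most $1+\ell/\ln2$ of them, and
\[
W\le\frac{3+\ell/\ln2}{\alpha}\le\frac{6\ell}{\alpha}=\frac{6\eta^2}{C_1^2m}.
\]

If $m<n$, then $m=\ln(1/\delta)$. By Proposition~\ref{prop:random}, except with probability $\delta$ the loss of the bits is at most
\[
2s/\beta+s\sqrt{2mW/3}\le4\eta s/C_1\le\eta d/2 .
\]
If $m=n$, then either the bits are fair coins, or Proposition~\ref{prop:fixed} bounds their loss in absolute value by $5\sqrt{nW/3}\,s\le5\sqrt2\,\pi\eta d/C_1\le\eta d/2$. The loss of the Laplace part is always at most $\eta s/(2\pi)\le\eta d/2$ in absolute value. The two losses add. \qed
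\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:opt}]
We begin with the Laplace part, which fixes $C_2$. Let $\eta'=\eta/(2\pi)$. The noise $\zeta$ is isotropic, and $\|\zeta\|$ has the gamma distribution with shape $n$ and rate $\eta'$. Hence
\[
\E\zeta\zeta^\top=\frac{n+1}{\eta'^2}I_n,\qquad \operatorname{Var}\|\zeta\|^2=\frac{n(n+1)(4n+6)}{\eta'^4}.
\]
Let $U=\|(x+\zeta)-(x'+\zeta')\|^2-2\E\|\zeta\|^2$ and $\tilde s=\sqrt{U_+}$. Then
\[
U-s^2=2\langle x-x',\zeta-\zeta'\rangle-2\langle\zeta,\zeta'\rangle+\bigl(\|\zeta\|^2+\|\zeta'\|^2-2\E\|\zeta\|^2\bigr).
\]
The first term has $L^2$ norm $O(s\sqrt n/\eta)$, and the other two have $L^2$ norm $O(n^{3/2}/\eta^2)$. Put $s_*=n/\eta$. By Chebyshev's inequality there is an absolute constant $C_3$ such that, with probability at least $0.97$,
\begin{equation}\label{eq:laperr}
|\tilde s^2-s^2|\le C_3(s+s_*)\sqrt n/\eta .
\end{equation}
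We set $C_2=1+C_3$.

Next consider the bits. There are at most $2S/\beta\le2C_2n/C_1\le n$ of them, so $\Pr[\|G\|>5\sqrt n]\le e^{-9n/2}<0.01$. Let $R_0=\eta^{-1}\sqrt{\min\{n,\eta D\}+m\ell}$, and note that $m\ell\ge1$. If $s\le S$, Proposition~\ref{prop:error} with $t=5$ gives $|\hat s-s|\le CR_0$ with probability at least $0.96$, allowing for the fair coins.

If $S=\pi D$, then $s\le S$ on the whole range, and we output $\hat s$.

Otherwise $S=C_2s_*$ and $n\le\pi\eta D$. We output $\tilde s$ if $\tilde s\ge s_*$, and $\hat s$ if not. Assume~\eqref{eq:laperr}. If $\tilde s\ge s_*$, dividing by $\tilde s+s$ gives $|\tilde s-s|\le C_3\sqrt n/\eta\le CR_0$. If $\tilde s<s_*$, then $s^2-s_*^2\le C_3(s+s_*)\sqrt n/\eta$. Hence $s\le s_*+C_3\sqrt n/\eta\le S$, and the bound for $\hat s$ applies.

The total failure probability is at most $0.07$, and~\eqref{eq:clip} completes the proof. \qed
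\end{proof}

\subsection{A Heat-Flow Inequality for Two Reports}

Let $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$. Integrals over $\mathbb T^k$ are with respect to the uniform probability measure. A \emph{finite channel} assigns to each seed $r$ finitely many measurable functions $a_y:\mathbb T^k\to[0,1]$ with $\sum_ya_y=1$. We suppress $r$ in the notation. For $v>0$ and $\Gamma\sim N(0,I_k)$, define
\[
a_y^v(w)=\E\,a_y(w+\sqrt{2v}\,\Gamma),\qquad J(v)=\E_r\sum_y\int\frac{\|\nabla a_y^v\|^2}{a_y^v}.
\]
For each seed we omit the $y$ with $a_y=0$ almost everywhere. The other functions $a_y^v$ are smooth and positive, and they satisfy $\partial_va_y^v=\Delta a_y^v$.

Draw $w$ uniformly, and draw a report $y$ on the input $w+\sqrt{2v}\,\Gamma$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:score}
\nabla\ln a_y^v(w)=\E[\Gamma\mid r,w,y]/\sqrt{2v}.
\end{equation}
In particular, $J(v)=\E\|\nabla\ln a_y^v(w)\|^2\le k/(2v)$ is finite. Draw a second report $y'$ on the input $w+\sqrt{2v}\,\Gamma'$, with the same $r,w$ and an independent $\Gamma'$. Let $Q_v$ be the law of $(r,y,y')$.

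\begin{lemma}[Two reports]\label{lem:heat}
For every finite channel, $J$ is nonincreasing, and for $0<u<v$,
\[
2\,\TV(Q_u,Q_v)^2\le(v-u)\bigl(J(u)-J(v)\bigr).
\]
If for each seed there is a probability vector $\nu$ with $a_y\le e^\Lambda\nu_y$ for all $y$, then also $vJ(v)\le\Lambda$.
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to treat a fixed seed. We drop the superscript $v$ and write $\psi_y=\ln a_y$, so that $\partial_v\psi_y=\Delta\psi_y+\|\nabla\psi_y\|^2$. Integration by parts gives the classical dissipation formula (see~\cite{BGL14})
\[
-J'(v)=\sum_y\int a_y\bigl(\Delta\|\nabla\psi_y\|^2-2\langle\nabla\psi_y,\nabla\Delta\psi_y\rangle\bigr)=2\sum_y\int a_y\|\nabla^2\psi_y\|_F^2 ,
\]
where $\nabla^2$ is the Hessian and $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathcal I=\sum_ya_y\nabla\psi_y\nabla\psi_y^\top$ be the Fisher information matrix. Differentiating $\sum_ya_y=1$ twice gives $\mathcal I=-\sum_ya_y\nabla^2\psi_y$. By convexity,
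\[
\int\|\mathcal I\|_F^2\le\sum_y\int a_y\|\nabla^2\psi_y\|_F^2=-J'(v)/2 .
\]
Since $Q_v(y,y')=\int a_ya_{y'}$, we have $\partial_vQ_v(y,y')=-2\int a_ya_{y'}\langle\nabla\psi_y,\nabla\psi_{y'}\rangle$. By Cauchy--Schwarz,
\begin{align*}
\sum_{y,y'}|\partial_vQ_v(y,y')|
&\le2\Bigl(\int\sum_{y,y'}a_ya_{y'}\langle\nabla\psi_y,\nabla\psi_{y'}\rangle^2\Bigr)^{1/2}\\
&=2\Bigl(\int\|\mathcal I\|_F^2\Bigr)^{1/2}\le\sqrt{-2J'(v)}.
\end{align*}
Integrating from $u$ to $v$ and applying Cauchy--Schwarz again gives $(2\,\TV(Q_u,Q_v))^2\le2(v-u)(J(u)-J(v))$.

For the last claim, the function $F(v)=\sum_y\int a_y^v\ln(a_y^v/\nu_y)$ takes values in $[0,\Lambda]$ and satisfies $F'=-J$. Hence $vJ(v)\le\int_0^vJ\le\Lambda$. \qed
\end{proof}

\subsection{Lower Bounds}

For $2k+1\le n$ and $0<\rho\le1/2$, we embed $\mathbb T^k$ in the sphere by
\[
\phi(z)=\Bigl(\sqrt{1-\rho^2},\ \tfrac\rho{\sqrt k}\cos z_1,\ \tfrac\rho{\sqrt k}\sin z_1,\ \dots,\ \tfrac\rho{\sqrt k}\cos z_k,\ \tfrac\rho{\sqrt k}\sin z_k,\ 0,\dots,0\Bigr).
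\]
The distance $s(h)=\|\phi(z+h)-\phi(z)\|$ does not depend on $z$. It is a $(\rho/\sqrt k)$-Lipschitz function of $h\in\mathbb R^k$, and $s(h)^2=\frac{2\rho^2}k\sum_i(1-\cos h_i)$. By~\eqref{eq:chord}, the corresponding angular distance satisfies
\begin{equation}\label{eq:torus}
d\le\min\bigl\{\rho,\ \rho\|h\|/(2\sqrt k)\bigr\}.
\end{equation}
A mechanism \emph{induces} a finite channel if we run it on $\phi(z)$ and replace the report by its cell in a finite measurable partition. This is post-processing, so it preserves XDP.

The next two lemmas show that accuracy makes $J$ large and that privacy makes it small.

\begin{lemma}[Accuracy]\label{lem:acc}
Let $M\ge2$ be an integer, and put $v_j=(j/M)^2$.
\begin{enumerate}
\item[(a)] Suppose that a mechanism has error $R>0$ on range $D$. Let $k\ge2^{16}M^2$, $2k+1\le n$, and $\rho=64MR\le D$. Then some induced finite channel has $\TV(Q_{v_j},Q_{v_{j+1}})\ge0.7$ for $1\le j<M$.
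\item[(b)] If a finite channel has $\TV(Q_{v_j},Q_{v_{j+1}})\ge1/2$ for $1\le j<M$, then $J(v_j)\ge\frac{M^2}6\ln(M/j)$ for these $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $Q_v$ at first with the full reports. The two torus inputs differ by $h\sim N(0,4vI_k)$. Let $\mu(v)^2=\E s(h)^2=2\rho^2(1-e^{-2v})$. For $v\le1$, the Gaussian Poincar\'e inequality gives
\[
\E(s-\mu)^2=2\mu(\mu-\E s)\le2\operatorname{Var}s\le8\rho^2/k .
\]
Hence $|s-\mu(v)|\le\rho/(16M)$ except with probability $1/32$.

We may assume $\hat d\in[0,1]$. All distances on the torus are at most $\rho\le D$. So with probability at least $0.9$, the estimate $\hat s=2\sin(\pi\hat d/2)$ is within $\pi R<\rho/(16M)$ of $s$. The event $|\hat s-\mu(v_j)|<\rho/(8M)$ therefore has $Q_{v_j}$-probability greater than $0.86$.

These events are disjoint, because $\frac{d}{du}\mu(u^2)\ge2\rho e^{-2u^2}>\rho/4$ on $(0,1]$. Thus $\TV(Q_{v_j},Q_{v_{j+1}})>0.72$. Under $Q_{v_j}+Q_{v_{j+1}}$, the $j$th event can be approximated arbitrarily well by a finite union of measurable rectangles in $(r,y,y')$. The sides of all these rectangles generate a finite partition of the reports for which each distance is still at least $0.7$.

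(b) We have $v_{i+1}-v_i\le3i/M^2$, so Lemma~\ref{lem:heat} gives $J(v_i)-J(v_{i+1})\ge M^2/(6i)$. Sum over $j\le i<M$ and use $J\ge0$. \qed
\end{proof}

\begin{lemma}[Privacy]\label{lem:priv}
Let $\delta\le e^{-10k}$ and $v\ge1/k$. Every finite channel induced by an $(\eta d,\delta)$-XDP mechanism has $J(v)\le8\eta^2\rho^2/k+2$.
\end{lemma}

\begin{proof}
Let $\gamma=\eta\rho/\sqrt k$, and let $Z=\|\nabla\ln a_y^v(w)\|$ with $r,w,y$ drawn as in~\eqref{eq:score}. Then $J(v)=\E Z^2$. By~\eqref{eq:score} and Jensen's inequality,
\[
\E Z^3\le(2v)^{-3/2}\E\|\Gamma\|^3\le(k/2)^{3/2}(3k^2)^{3/4}\le k^3 .
\]
So $J(v)\le k^2$, and we may assume $\gamma\le k$.

Let $\tau=e^{-5k}$, and let $e$ be a unit vector. Since $\gamma\tau\le1$, we have $\exp(\gamma\tau/2)\le1+\gamma\tau$. By~\eqref{eq:hockey}, \eqref{eq:torus}, and the convexity of $u\mapsto u_+$, every $w$ satisfies
\[
\E_r\sum_y\bigl(a_y^v(w+\tau e)-(1+\gamma\tau)a_y^v(w)\bigr)_+\le\delta\le\tau^2 .
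\]
Differentiating the Gaussian density twice gives $\sum_y|\partial_e^2a_y^v|\le\E|\langle\Gamma,e\rangle^2-1|/(2v)\le k$ everywhere. Taylor's formula with integral remainder now yields
\[
\E_r\sum_y\bigl(\partial_ea_y^v(w)-\gamma a_y^v(w)\bigr)_+\le\tau+k\tau/2\le2k\tau .
\]
For the net $\mathcal N$ we have $(\|\nabla a_y^v\|-2\gamma a_y^v)_+\le2\sum_{e\in\mathcal N}(\partial_ea_y^v-\gamma a_y^v)_+$. Hence $\E(Z-2\gamma)_+\le4k5^k\tau$. By Cauchy--Schwarz,
\[
\E(Z-2\gamma)_+^2\le\bigl(\E(Z-2\gamma)_+\cdot\E Z^3\bigr)^{1/2}\le(4k^45^k\tau)^{1/2}\le1 .
\]
Finally, $Z^2\le8\gamma^2+2(Z-2\gamma)_+^2$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:profile}]
Let $k=\lfloor(n-1)/2\rfloor$ and $M_0=\min\{\sqrt k/256,\ D/(64R)\}$. It suffices to show $M_0^2\le C(1+\xi_0)$, so assume $M_0\ge2$. Let $M$ be the largest even integer not exceeding $M_0$, and take the channel $a$ of Lemma~\ref{lem:acc}(a).

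Define a truncated channel by $\tilde a_y(z)=\min\{a_y(z),e^{\xi_0}a_y(0)\}$, placing the remaining mass on a new symbol $\bot$. By~\eqref{eq:hockey} and~\eqref{eq:torus}, $\E_r\tilde a_\bot(z)\le\delta$ for every $z$. Truncation thus moves each $Q_v$ by at most $2\delta\le0.1$ in total variation, and Lemma~\ref{lem:acc}(b) applies to $\tilde a$.

The last claim of Lemma~\ref{lem:heat} also applies to $\tilde a$, with $\nu_y=a_y(0)/2$, $\nu_\bot=1/2$, and $\Lambda=\xi_0+\ln2$. Taking $j=M/2$, we obtain for this channel
\[
\frac{M^2}6\ln2\le J(1/4)\le4(\xi_0+\ln2).
\]
Since $M\ge M_0/2$, the claim follows. \qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:opt}]
Suppose that an $(\eta d,\delta)$-XDP mechanism has error $R$ on range $D$.

\smallskip
\noindent\emph{Step 1: $R\ge\frac12\min\{D,1/\eta\}$.}
Take $x,x'$ at distance $d_0=\min\{D,1/\eta\}$, and suppose $R<d_0/2$. The event $\hat d<d_0/2$ has probability at least $0.9$ on the inputs $(x,x)$ and at most $0.1$ on $(x,x')$. XDP for the second user gives $0.9\le0.1e+\delta$, which is false.

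\smallskip
\noindent\emph{Step 2: $R\ge c\min\{D,\sqrt{\min\{n,\eta D\}}/\eta\}$.}
Let $C_*\ge1$ be the constant of Proposition~\ref{prop:profile}. If $n\le4C_*$ or $\eta D\le1$, then Step~1 suffices. Otherwise put $D'=\min\{D,n/(4C_*\eta)\}$. Then $\eta D'\ge1$, and
\[
C_*(1+\eta D')\le2C_*\eta D'<n .
\]
Proposition~\ref{prop:profile} on the range $D'$ therefore gives $D'^2/R^2\le2C_*\eta D'$. Hence $R^2\ge c\min\{n,\eta D\}/\eta^2$.

\smallskip
\noindent\emph{Step 3: $R\ge c\min\{D,\sqrt{m\ell}/\eta\}$.}
Let $k=\lfloor m/10\rfloor$ and $M=\lfloor\min\{\sqrt k/256,\ D/(64R)\}\rfloor$. If $M<8$, then either $R>D/512$, or $m$ and $\ell$ are bounded by absolute constants and Step~1 suffices.

Assume $M\ge8$, and put $\rho=64MR$. We have $2k+1\le n$, $\delta\le e^{-10k}$, and $v_1=M^{-2}\ge1/k$. Lemmas~\ref{lem:acc} and~\ref{lem:priv} give
\[
\frac{M^2}6\ln M\le J(v_1)\le\frac{8\eta^2(64MR)^2}k+2 .
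\]
The left side exceeds $4$, so $\omega:=\eta^2R^2/m$ satisfies $\omega\ge c\ln M$. Let $B=\eta^2D^2/m$, so that $D^2/R^2=B/\omega$. Since $M\ge8$ and $M^2\ge c\min\{m,B/\omega\}$,
\[
\omega\ge c\ln\bigl(2+\min\{m,B/\omega\}\bigr).
\]
If $\omega\le\sqrt B$, the logarithm is at least $\ln(2+\min\{m,\sqrt B\})\ge\ell/2$. Otherwise $\omega\ge\max\{c,\sqrt B\}$, which is at least a constant times $\ln(2+B)\ge\ell$. In both cases $\omega\ge c\ell$, as claimed.

\smallskip
Steps 2 and 3 together give the lower bound. \qed
\end{proof}

\end{document}
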